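# POSITIVE MARGINS, MARKOV MOVES, AND MULTINOMIAL LOGISTIC REGRESSION ON ONE EQUALLY SPACED COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chains for exact conditional inference are studied in logistic regression with $r$ response categories and one covariate with equally spaced levels. When every level is observed at least $r-1$ times, explicit cycles of adjacent minors connect all tables with given sufficient statistics, and sequential importance sampling can be run without rejections. The threshold $r-1$ is sharp for these moves. When every level is observed at least $Cr\log r$ times, for an absolute constant $C$, the least degree of moves that always suffices is of order $\log r$. When every level need only be observed once, that degree is at least $2r$, but it is still bounded by a function of $r$ alone.

## 1. Introduction

This paper is about the moves that a Markov chain needs for exact inference in logistic regression when the response has more than two categories.

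Observations with $r$ response categories and a covariate at levels $1,\dots,c$ form an $r\times c$ table. A conditional test of the logistic model is an average over the set $S_0$ of tables that have the same column sums, row sums, and level-weighted row sums as the data. The method of Diaconis and Sturmfels (1998) estimates this average by a random walk, which requires moves that connect $S_0$.

If the column sums are arbitrary, then already for $r=2$ the degree of the moves grows linearly in $c$ (Diaconis, Graham, and Sturmfels (1996)). Chen, Dinwoodie, Dobra, and Huber (2005, Theorem 3.1) found that empty columns are the only cause. For $r=2$ and positive column sums, differences of two adjacent minors are enough, and these have degree four. Hara, Takemura, and Yoshida (2010) gave a detailed proof and an analogue for two covariates. Kahle, Rauh, and Sullivant (2014) studied positive margins in hierarchical models.

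We ask what replaces "positive" and "four" when there are $r$ rows, and how one trades against the other. Let $D(r,m)$ be the least $D$ such that moves of degree at most $D$ connect $S_0$, for every $c$, whenever all column sums are at least $m$. The binary theorem gives $D(2,1)=4$. We know of no earlier proof that $D(r,m)$ is finite for any $r\ge3$ and any $m$. Hara, Aoki, and Takemura (2011) remarked that the binary arguments seemed difficult to extend to more categories, and used random combinations of a lattice basis instead. The finiteness theorem of Santos and Sturmfels (2003) for higher Lawrence liftings concerns the opposite limit, with $c$ fixed and $r$ growing.

In §3 we prove that cycles of at most $r$ adjacent minors connect $S_0$ if all column sums other than the first and last are at least $r-1$ (Theorem 3.1). For $r=2$ this gives the binary theorem. A single column with sum $r-2$ can destroy the conclusion.

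Moves that are not confined to adjacent exchanges can have much smaller degree. In §4 we build such moves from tilings of rectangles by squares, and show that
$$\log_2 r\le D(r,m)\le C\log r\qquad\text{if } m\ge Cr\log r$$
(Theorem 4.1). The lower bound holds for every $m$, so no amount of replication makes a fixed degree work for all $r$.

In §5 we show that positivity alone removes the dependence on $c$:
$$2r\le D(r,1)<\infty .$$
Finiteness persists with a bounded number of empty columns (Theorem 5.1). The upper bound from the proof is very large, and we do not determine the growth of $D(r,1)$.

In §6 we give an exact feasibility test under the hypothesis of §3 and apply it to sequential importance sampling (SIS).

## 2. Notation and Examples

Let $r\ge2$. In the model, category $a$ has probability proportional to $e^{\alpha_a+\beta_aj}$ at level $j$. For a nonnegative integer table $\mathbf n=(n_{aj})$ the constraints are
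$$\sum_j n_{aj}=s_a,\qquad \sum_j j\,n_{aj}=t_a,\qquad \sum_a n_{aj}=c_j .$$
We write $A$ for the constraint matrix and call the set $S_0$ of solutions a *fiber*. The conditional distribution on $S_0$ is hypergeometric, proportional to $1/\prod n_{aj}!$. A *move* is an integer table in the kernel of $A$, and its *degree* is the sum of its positive entries. Each nonzero row of a move contributes at least 2 to the degree.

We regard cell $(a,j)$ as holding $n_{aj}$ *subjects* of row $a$ and level $j$. An *exchange* swaps the levels of two subjects. It preserves row and column sums. If the subjects come from cells $(a,i)$ and $(b,j)$, it changes $\mathbf t=(t_a)$ by
$$(j-i)(\varepsilon_a-\varepsilon_b),\tag{1}$$
where the $\varepsilon_a$ are the unit vectors of $Z^r$. An exchange with $j=i+1$ is an adjacent minor.

Let $e_j$ be the unit row vectors, put $d_j=e_{j+1}-e_j$, and write $x_+=\max(x,0)$. The *cycle moves* are the following tables and their negatives.

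- Choose $k\ge2$ distinct rows $a_1,\dots,a_k$ and columns $j_1<\dots<j_k<c$.
- Put $d_{j_i}-d_{j_{i-1}}$ in row $a_i$ for $2\le i\le k$.
- Put $d_{j_1}-d_{j_k}$ in row $a_1$, and zero in all other rows.

Such a move is a sum of $k$ adjacent minors and has degree $2k$. For $r=2$ these are the moves of Chen *et al.* (2005).

**Example 2.1** (Three Categories). Let $m\ge2$. The cycle move on the right can be added to the table on the left:
$$\begin{bmatrix} m&0&0&m\\ 0&m&0&0\\ 0&0&m&0\end{bmatrix},\qquad \begin{bmatrix} -1&1&1&-1\\ 1&-2&1&0\\ 0&1&-2&1\end{bmatrix}.$$
A move of smaller degree would trade two subjects of one row for two subjects of another row with the same total level. The possible totals in the three rows are $\{2,5,8\}$, $\{4\}$ and $\{6\}$, so no such move applies. With Theorem 3.1 this gives $D(3,m)=6$ for all $m\ge2$.

**Example 2.2** (Rare Categories). A row with one subject is constant on its fiber. Put $g=\lfloor (r-2)/m\rfloor$ and $c=g+3$, and fill each of the columns $3,\dots,g+2$ with $m$ such rows. Give two further rows large entries in columns $1,2,g+3$, and let any other rows be zero. Each of the two rows can change only by a multiple of $(g+1,-(g+2),0,\dots,0,1)$, and a nonzero change is possible. Hence
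$$D(r,m)\ge 2\lfloor (r-2)/m\rfloor+4,\qquad\text{and in particular}\qquad D(r,1)\ge 2r .$$

Now take $c=4$, fill column 3 with $r-2$ one-subject rows, and give the remaining two rows large entries in columns $1,2,4$. These rows can change by $\pm(2,-3,0,1)$, so the fiber has more than one table. Every cycle move on these two rows alters column 3, so no cycle move applies.

**Example 2.3** (Prime Length). We show that $D(r,m)\ge\log_2r$ for all $m$. By Example 2.2 we may assume $r\ge4$, and by monotonicity $m\ge2$. Choose a prime $L$ with $(r-2)/2<L\le r-2$, and number the columns $0,\dots,L$. In the table $\mathbf n$, row $z_j$ has $m$ subjects, all at level $j$, for $0\le j\le L$. One more row $a$ has a subject at $0$ and a subject at $L$. A cycle move on $a,z_1,\dots,z_{L-1}$ applies, so the fiber has other tables. Let $\mathbf n'$ be any of them.

Let $k_j$ count the subjects of row $z_j$ outside column $j$ in $\mathbf n'$, and let $J=\{j:k_j>0\}$. This is a nonempty subset of $\{1,\dots,L-1\}$. Draw an arc from $j$ to the level of each displaced subject of $z_j$. These levels lie in $J\cup\{0,L\}$ and have mean $j$, so each $j\in J$ has arcs in both directions. In particular both subjects of row $a$ are displaced, and $\mathbf n'-\mathbf n$ has degree $2+\sum k_j$.

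Let $B$ be the $J\times J$ matrix with $B_{jj}=k_j$ and $B_{ji}=-n'_{z_j,i}$ for $i\ne j$. Modulo $L$ it annihilates the nonzero vector $(j)_{j\in J}$, so $L$ divides $\det B$. By the directed matrix-tree theorem (Tutte (1948)), $\det B$ counts the ways to choose one arc out of each $j\in J$ without forming a cycle. Choosing rightward arcs is one such way. Therefore
$$L\le\det B\le\prod k_j\le2^{\sum k_j},$$
and the degree is at least $2+\log_2L\ge\log_2r$. This argument is a directed version of the lower bound of Kenyon (1996) for square tilings.

## 3. Cycles of Adjacent Minors

The idea is to keep $s_a$ and $t_a$ fixed, start with every row as concentrated as possible, and spread the rows out until the column sums are right. On a single row the resulting order is the dominance order on partitions (Brylawski (1973)). The induction follows the pattern of the diamond lemma of Newman (1942).

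For a finitely supported vector $\mathbf x$ on $Z$ and a function $u$ on $Z$, put
$$\Phi\mathbf x(j)=\sum_i x_i\,(j-i)_+,\qquad \Delta u(j)=u(j-1)-2u(j)+u(j+1),$$
so that $\Delta\Phi\mathbf x=\mathbf x$. Let $\mathbf c=(c_j)$, extended by zero. A *partial table* is a nonnegative integer table $\mathbf q$, with rows $\mathbf q_a$ indexed by $Z$, that has the prescribed $s_a$ and $t_a$ and whose *deficit*
$$v=\Phi\mathbf c-\sum_a\Phi\mathbf q_a$$
is nonnegative. Its column sums are $\mathbf c-\Delta v$. Since $\Phi\mathbf c(j)=0$ for $j\le1$, the deficit vanishes there, and by symmetry it vanishes for $j\ge c$. The partial tables with $v=0$ form $S_0$.

Say that $\mathbf q'$ is *above* $\mathbf q$ if $\Phi\mathbf q'_a\ge\Phi\mathbf q_a$ for all $a$. Let $F(\mathbf q)$ be the set of tables in $S_0$ above $\mathbf q$.

Let $\mathbf b_a$ be the row with sums $s_a,t_a$ whose subjects lie at levels $\lfloor t_a/s_a\rfloor$ and $\lceil t_a/s_a\rceil$, or the zero row if $s_a=0$. Every nonnegative row $\mathbf x$ with these sums satisfies
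$$\Phi\mathbf x(j)\ge(s_aj-t_a)_+=\Phi\mathbf b_a(j).\tag{2}$$
So if $S_0$ is nonempty, then $\mathbf b$ is a partial table and $F(\mathbf b)=S_0$.

A *spread* of $\mathbf q$ is a pair $\theta=(a,[x,y])$ such that $v\ge1$ on $[x,y]$ and row $a$ has two distinct subjects at levels $x\le y$. Moving them to $x-1$ and $y+1$ adds the indicator $1_{[x,y]}$ to $\Phi\mathbf q_a$ and gives a partial table $\mathbf q^\theta$.

A *peak* of a nonnegative integer function $w$ is an interval $[x,y]$ on which $w$ is constant, with smaller values at $x-1$ and $y+1$. On a peak we have
$$-\Delta w\ge e_x+e_y.\tag{3}$$

**Lemma 3.1.** Let $\mathbf q$ be a partial table with deficit $v$.

(a) If $\mathbf n\in F(\mathbf q)$ and $I$ is a peak of $\Phi\mathbf n_a-\Phi\mathbf q_a$, then $\theta=(a,I)$ is a spread and $\mathbf n\in F(\mathbf q^\theta)$.

(b) Let $\theta=(a,I)$ and $\eta=(b,J)$ be spreads with $a=b$ or $1_I+1_J\le v$. Then some partial table is above both $\mathbf q^\theta$ and $\mathbf q^\eta$.

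(c) Suppose $c_j\ge r-1$ for $1<j<c$. Then every peak of $v$ contains the interval of a spread, and $F(\mathbf q)$ is nonempty.

*Proof.* (a) The function $w=\Phi\mathbf n_a-\Phi\mathbf q_a$ satisfies $1_I\le w\le v$. Since $\mathbf q_a=\mathbf n_a-\Delta w$, inequality (3) supplies the two subjects.

(b) If $a\ne b$, perform both spreads. If $a=b$, the function $\Phi\mathbf q_a+1_{I\cup J}$ is the maximum of two convex integer functions. Its second difference is therefore a nonnegative integer row, which we use as row $a$.

(c) By (3), the columns of a peak of $v$ hold at least $(r-1)+2$ subjects. Two of these are in the same row, and they give a spread. Each spread lowers $\sum_jv(j)$, so repeating this ends in $S_0$. □

**Theorem 3.1.** If $c_j\ge r-1$ for $1<j<c$, then the cycle moves connect $S_0$. For arbitrary column sums, they connect any two tables of $S_0$ through the set $S_1$ of integer solutions that are nonnegative except that $n_{rj}\ge-(r-1-c_j)_+$ is allowed for $1<j<c$.

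*Proof.* Adding $(r-1-c_j)_+$ to cell $(r,j)$ for $1<j<c$ turns $S_1$ into a fiber of the first kind. So it is enough to prove the first assertion.

Suppose that $S_0$ is disconnected. Among the partial tables $\mathbf q$ for which $F(\mathbf q)$ meets two components, choose one with $\sum_jv(j)$ least. Then $v\ne0$. For each spread $\theta$, the set $F(\mathbf q^\theta)$ is nonempty and lies in one component, which we call the *class* of $\theta$. By Lemma 3.1(a), at least two classes occur. By (b) and (c),
$$(a,I)\text{ and }(b,J)\text{ have the same class if } a=b \text{ or } 1_I+1_J\le v.\tag{4}$$

If $\max v\ge2$, take a spread inside a highest peak. By (4) every spread has its class, a contradiction. So $v$ is the indicator of a union of nonadjacent intervals, each containing a spread. If there are two or more intervals, then (4) applies to any two spreads in different intervals, and again there is only one class. Hence $v=1_{[x,y]}$ for a single interval.

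Call a sequence of spreads of $\mathbf q$ a *chain* if its intervals partition $[x,y]$ from left to right. By (4) the spreads of a chain have one class. For $\mathbf n\in F(\mathbf q)$, the functions $\Phi\mathbf n_a-\Phi\mathbf q_a$ are nonnegative and sum to $1_{[x,y]}$. By Lemma 3.1(a), their peaks form a chain whose class is the component of $\mathbf n$. So there are two chains of different classes.

Suppose both chains have more than one interval. Then the shorter of their first intervals is disjoint from the last interval of the other chain, contrary to (4). So one chain is a single spread $(a_1,[x,y])$, and by (4) the other does not use row $a_1$.

If the other chain uses some row twice, merge those two intervals and all between them into one interval, and assign it to that row. This is a spread, because the row has subjects at both ends, and the class is unchanged by (4). We may therefore take the second chain to be
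$$(a_2,[j_1+1,j_2]),\ \dots,\ (a_k,[j_{k-1}+1,j_k]),\qquad j_1=x-1,\quad j_k=y,$$
with $a_1,\dots,a_k$ distinct.

Performing the spreads of either chain gives a table of $S_0$ in the class of that chain. Since $\Delta1_{[i+1,j]}=d_j-d_i$, the two tables differ by a cycle move. This contradicts their being in different components. □

Example 2.2 shows that $r-1$ cannot be lowered. In algebraic terms, let $I_M$ be the ideal generated by the binomials of the cycle moves and let $I_A$ be the toric ideal. The theorem gives
$$I_M:(x_{r,2}\,x_{r,3}\cdots x_{r,c-1})^{r-1}=I_A,$$
where the inclusion of the left side in the right holds because $I_A$ is prime and contains no monomial.

## 4. Large Column Sums

We first show that any table can be brought to a simple form. A *gap* is an empty column between two nonempty ones. A *block* is an interval of nonempty columns whose subjects all belong to one row. A table is *$N$-simple* if its columns, from the first nonempty one to the last, can be cut into at most $N$ *pieces*, each a single column or a block.

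**Lemma 4.1.** A table with at most $g$ gaps is connected by moves of degree at most $2r$ to a $(2r^4+3rg)$-simple table.

*Proof.* Take the lexicographically largest table that can be reached, reading column by column and each column from the top. A *break* is a pair of adjacent nonempty columns that together meet at least two rows. A *stretch* is an interval of nonempty columns containing $r$ disjoint breaks.

In a stretch, choose one subject from each column so that the row changes across each of these $r$ breaks. The sequence of rows then contains a directed cycle on at least two and at most $r$ distinct rows. Here an arc $a\to b$ means that a subject of row $a$ lies one column to the left of a subject of row $b$. Fix such a cycle for each stretch.

Suppose there are $r^3$ disjoint stretches. For each of the fewer than $r^2$ possible arcs, discard the last $r$ stretches whose cycle uses it, or all of them if there are fewer. Some stretch remains, and every arc of its cycle occurs in $r$ later stretches. One of these arcs, $a\to b$, has $a>b$. Perform the exchange for that arc in this stretch, and the exchanges for the other arcs in distinct later stretches. By (1) this is a move, of degree at most $2r$. It increases the table lexicographically, a contradiction.

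There are at most $g+1$ maximal intervals of nonempty columns. In each, successive groups of $2r$ breaks give disjoint stretches. Hence there are fewer than $2r(r^3+g)$ breaks. Cut at every break and on both sides of every gap. □

Square tilings obey Kirchhoff's law, as Brooks, Smith, Stone, and Tutte (1940) observed, and this turns them into moves. Assign a row $z(j)$ to each level $j$. Tile a rectangle of width $w$, lying between integer heights $h<h'$, by squares with integer sides. For each square, with bottom at height $i$ and top at height $j$, make one exchange between cells $(z(i),i)$ and $(z(j),j)$. At each intermediate height, the squares ending there and the squares starting there have the same total side. By (1), the total change in $\mathbf t$ is therefore
$$w\,(\varepsilon_{z(h)}-\varepsilon_{z(h')}).\tag{5}$$

We use Theorem 1 of Kenyon (1996): for coprime integers $p<q$, a $p\times q$ rectangle can be tiled by at most $q/p+C_1\log_2p$ squares with integer sides, where $C_1$ is an absolute constant.

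**Theorem 4.1.** There is an absolute constant $C$ such that moves of degree at most $C\log r$ connect $S_0$ whenever $c_j\ge Cr\log r$ for $1<j<c$. Hence $\log_2r\le D(r,m)\le C\log r$ for all $m\ge Cr\log r$.

*Proof.* The lower bound is Example 2.3. Put $N=2r^4$ and $Q=16+2C_1\log_2(2N)$. We show that degree $\max(48,2Q)$ suffices if $c_j\ge r(Q+1)$ for $1<j<c$.

We use induction on the number of subjects, discarding empty end columns. Deleting a subject from an end column preserves the hypothesis. So by induction:

(∗) Two tables of $S_0$ are connected if some cell of the first or last column is positive in both.

By Theorem 3.1 it is enough to connect $\mathbf n$ to the table $\mathbf n'$ obtained by adding a cycle move with rows $a_1,\dots,a_k$ and columns $j_1<\dots<j_k$, signed as in §2. By (∗) we may assume that the move reaches both end columns and that each of these holds one subject. Number the columns $0,\dots,L$, so that $j_1=0$ and $j_k=L-1$. Both end subjects of $\mathbf n$ are in row $a_1$. We may also assume $k\ge3$ and $L\ge24$, since otherwise the move has degree less than 48.

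Fix a row $b$ with $n_{b1}\ge4$. Call a table of $S_0$ *good* if its entry $(b,1)$ is at least 2 and the row of its subject in column 0 also has a subject at some level $l$ with $2\le l\le L-1$.

In a good table, move those two subjects from $0$ and $l$ to $1$ and $l-1$. This gives a partial table with deficit $1_{[1,l-1]}$. Perform the spread $(b,[1,1])$ and complete the result by Lemma 3.1(c). The new table has row $b$ in column 0. Its last column is unchanged, because the deficit vanishes from $L-1$ on. By (∗), all good tables are connected to one another.

The table $\mathbf n'$ is good, with $l=j_2+1$. It remains to connect $\mathbf n$ to a good table. By Lemma 4.1, columns $2,\dots,L-1$ of $\mathbf n$ can be replaced by an $N$-simple table with the same constraints. The result is connected to $\mathbf n$ by (∗), so we assume that this has been done.

Let $z(j)$ be a row with the largest entry in column $j$. Then $z(0)=z(L)$, and $n_{z(j),j}\ge Q+1$ for $0<j<L$. Put $\delta=\lceil L/(12N)\rceil$. The interval $[L/3,2L/3]$ contains at least $L/4$ columns, so it contains $\delta$ consecutive columns of one piece. Among them choose $x\equiv0$ and $y\equiv L \pmod\delta$. Then $z(x)=z(y)$. Since $\delta\le L/12$, we can also choose a multiple $w$ of $\delta$ with $L/12\le w\le L/6$.

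Consider four rectangles of width $w$ with vertical extents
$$[0,w],\qquad[w,x],\qquad[y,L-w],\qquad[L-w,L].$$
The first and last are single squares. The other two have heights between $w$ and $7w$ and sides divisible by $\delta$, and $w/\delta\le2N$. After scaling, Kenyon's theorem tiles each of them with at most $7+C_1\log_2(2N)$ squares. There are at most $Q$ squares in all.

Make the corresponding exchanges. They take one subject from each end column, none from column 1, and at most $Q$ from any other cell $(z(j),j)$. By (5) their effects on $\mathbf t$ cancel, so they form an applicable move of degree at most $2Q$. Afterwards row $z(w)$ has subjects at levels $0$ and $w$, where $2\le w\le L-1$. The new table is good. □

## 5. Positive Column Sums

When the column sums are only positive, the pigeonhole argument of Lemma 3.1(c) fails, and a partial table may have no completion. We bring two tables close to each other instead, and join them by one last move.

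**Theorem 5.1.** For all $r$ and $g$ there is a number $D$ such that moves of degree at most $D$ connect every fiber with $r$ rows and at most $g$ gaps, whatever the number of columns. In particular $D(r,1)<\infty$.

In this section columns are indexed by $Z$. The *width* of a table is the distance between its first and last nonempty columns. Let $p_1\le p_2\le\cdots$ be the levels of its subjects. For a set $R$ of rows, let $s_R$ and $t_R$ be the sums of $s_a$ and $t_a$ over $R$, and define the *slack*
$$\sigma(R)=t_R-(p_1+\dots+p_{s_R})\ge0 .$$
The sorted levels of the subjects in $R$ are termwise at least $p_1,\dots,p_{s_R}$, with total excess $\sigma(R)$. The sorted levels of the other subjects are termwise at most $p_{s_R+1},p_{s_R+2},\dots$, with total shortfall $\sigma(R)$.

A table is *$K$-loose* if every row has at least two subjects, the width is at least $K$, and $\sigma(R)\ge K$ for every nonempty proper set $R$. This depends only on its fiber. The next lemma corrects small errors in $\mathbf t$ exactly.

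**Lemma 5.1.** For all $r,N,E$ there is a $K$ with the following property. Let a table be $N$-simple and $K$-loose, and let $\tau\in Z^r$ have sum zero and $|\tau_a|\le E$ for all $a$. Then at most $K$ exchanges suffice to change $\mathbf t$ by exactly $\tau$.

*Proof.* For each integer $W$ put $G=(rW)^2+4rW+W$. Let $H$ be an integer that is sufficiently large in terms of $r,E,W$, and put
$$T=G^2H+2,\qquad\Lambda(W)=4rGH.$$
Below, $O(1)$ denotes a quantity bounded in terms of $r,E,W$, independently of $H$.

*Separating the scales.* Let $\lambda_0=2$, $W_i=N(\lambda_i+2)$, and $\lambda_{i+1}=\Lambda(W_i)$. For some $i\le N$, no piece has length in $[\lambda_i,\lambda_{i+1})$. Take $W=W_i$. We choose $K$ larger than $rW^2T$ for all of the $N+1$ possible values of $W$.

The pieces of length at least $\Lambda(W)$ are blocks. Remove the two end columns of each, and call the rest a *corridor*. The remaining columns, at most $W$ in number, form maximal intervals that we call *junctions*. Since the width exceeds $W$, there is a corridor. Junctions and corridors alternate, with a junction at each end.

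*A graph on the rows.* In each junction mark two subjects of each row, or as many as there are. Form a directed multigraph on the rows, allowing loops, with three kinds of arcs.

1. A marked subject of row $a$ gives an arc $z\to a$ if its junction has a corridor of row $z$ immediately on its left. It gives an arc $a\to y$ if there is a corridor of row $y$ immediately on the right.
2. A junction with corridors of rows $z$ and $y$ on its left and right gives an arc $z\to y$.
3. Two cells $(a,i)$ and $(b,j)$ of one junction, with $i<j$ and both entries at least $T$, give an arc $a\to b$.

There are at most $G$ arcs. We claim that the graph is strongly connected.

Otherwise no arc leaves some nonempty proper set $R$. Let $R'$ be its complement. Suppose a subject of $R$ has a lower level than a subject of $R'$. Because of the arcs of kinds 1 and 2, they lie in the same junction. Because of the arcs of kind 3, one of them lies in a cell with entry less than $T$. The junctions hold at most $rWT$ subjects in such cells.

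Now take the $s_{R'}$ lowest subjects, and pair those of them in $R$ with the subjects of $R'$ not taken. The slack $\sigma(R')$ is the sum of the level differences of these disjoint pairs. So $\sigma(R')\le rW^2T<K$, a contradiction.

Take one directed cycle through each arc, add these cycles, and multiply by $H$. This gives each arc an integer weight $f$ in $[H,GH]$, with
$$\sum_{a\to b}f\cdot(\varepsilon_a-\varepsilon_b)=0.\tag{6}$$

*The exchanges.* We imitate (6) by exchanges of distinct subjects. For an arc of kind 3, make $\lfloor f/(j-i)\rfloor$ exchanges between unmarked subjects of its two cells. The choice of $T$ leaves enough subjects, and the result is the term of that arc in (6), up to $O(1)$.

Next consider a marked subject of row $a$ at level $i$. Let its arcs $z\to a$ and $a\to y$ have weights $\alpha$ and $\beta$, where a missing arc has weight zero. Exchange it with a corridor subject at a level $i+\delta$, where $\delta=\beta-\alpha+O(1)$. Only $O(1)$ columns are in junctions or already used, so we can use different columns for different marked subjects. For large $H$ the column lies in a corridor next to the junction. At an end junction this holds because $|\beta-\alpha|\ge H$ and the displacement points inward. The change in $\mathbf t$ is $\delta_+(\varepsilon_a-\varepsilon_y)+(-\delta)_+(\varepsilon_z-\varepsilon_a)$, which equals
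$$\alpha(\varepsilon_z-\varepsilon_a)+\beta(\varepsilon_a-\varepsilon_y)-\min(\alpha,\beta)(\varepsilon_z-\varepsilon_y)+O(1).\tag{7}$$

If row $a$ has no corridor, we make these choices so that $t_a$ changes by exactly $\tau_a$. Such a row has at least two marked subjects. Place all but two of them first. The sum of the last two displacements is then prescribed, and by (6) it is within $O(1)$ of the sum of their values $\beta-\alpha$. Adding $h$ to one displacement and $-h$ to the other keeps the sum. Only $O(1)$ values of $h$ hit a junction or a used column, or make the two destinations coincide. So some $h=O(1)$ works.

Finally, give each arc of kind 2 a length $\ell$, equal to its weight plus the sum of $\min(\alpha,\beta)$ over the marked subjects of its junction. Then $H\le\ell\le(2r+1)GH$. Suppose each such arc $z\to y$ contributed $\ell(\varepsilon_z-\varepsilon_y)$. By (6) and (7), the total change in $\mathbf t$ would differ from $\tau$ by an integer vector of size $O(1)$. This vector has sum zero and is supported on the rows that have corridors. The arcs of kind 2 connect those rows, so changing the lengths by $O(1)$ removes the difference.

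Realize each arc of kind 2 by one exchange between its two corridors, at distance equal to its corrected length. There are at least $H-O(1)$ positions for this exchange, and only $O(1)$ of them involve a used column. In all we have made at most $G^2H<K$ exchanges. □

The proof of Theorem 5.1 is an induction on $r$, for which we must compare tables from nearby fibers. If $\mathbf n$ and $\mathbf n'$ have the same row sums, define their *discrepancy* as
$$\sum_a|t_a-t'_a|+\sum_i|p_i-p'_i| .$$
It is zero exactly when they are in the same fiber. Theorem 5.1 follows from the case $B=0$ of the next statement, because $\mathbf u-\mathbf u'$ is then a move.

**Proposition 5.1.** For all $r\ge1$, $g$ and $B$ there is a $D$ with the following property. Let $\mathbf n,\mathbf n'$ have the same row sums, at most $g$ gaps each, and discrepancy at most $B$. Then moves of degree at most $D$ connect them, each within its own fiber, to tables $\mathbf u,\mathbf u'$ with $\|\mathbf u-\mathbf u'\|_1\le D$.

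*Proof.* For $r=1$ we have $\|\mathbf n-\mathbf n'\|_1\le2B$. Let $r\ge2$, and assume the statement for fewer rows and all $g,B$. "Bounded" will mean bounded in terms of $r,g,B$.

We will delete pairs of subjects of the same row, at level $x$ in $\mathbf n$ and level $x'$ in $\mathbf n'$. This creates at most one gap in each table. It raises the discrepancy by at most $2|x-x'|$, because $\sum|p_i-p'_i|$ is the least cost of a matching between the two lists of levels. If $x=p_1$ and $x'=p'_1$, it raises neither the discrepancy nor the number of gaps. Restoring the two subjects at the end adds at most 2 to $\|\mathbf u-\mathbf u'\|_1$, and adds nothing if $x=x'$.

Four cases can be settled at once.

(i) *Every row has at most two subjects.* Then $\|\mathbf n-\mathbf n'\|_1\le4r$.

(ii) *Some row has one subject.* Its levels in the two tables differ by at most $B$. Delete it and apply the induction hypothesis.

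(iii) *Some nonempty proper $R$ has bounded slack in one table.* This includes the case of an empty row. The slack is then bounded in both tables. Split each table into the rows in $R$ and the other rows. By the termwise comparison that follows the definition of slack, corresponding parts have bounded discrepancy. A sorted list $(l_i)$ of levels has $\sum(l_{i+1}-l_i-1)_+$ gaps, so each part of a table has at most $g+2\sigma(R)$ gaps. Apply the induction hypothesis to both parts.

(iv) *One table has bounded width.* Then both lie in a window of boundedly many columns. Number these from 1, and let $A$ be the constraint matrix of the window. We have $\|A(\mathbf n'-\mathbf n)\|_1\le2B$. Every integer kernel vector of an integer matrix is a sign-compatible sum of elements of a finite set, its Graver basis (Sturmfels (1996)). Apply this to the kernel vector $(\mathbf n'-\mathbf n,\,A(\mathbf n'-\mathbf n))$ of $(A\mid-I)$. The summands are bounded, and at most $2B$ of them have a nonzero second component. The others are moves. Add them to $\mathbf n$ one at a time. Every intermediate table lies entrywise between $\mathbf n$ and $\mathbf n'$, and the last is at bounded distance from $\mathbf n'$.

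Now take $K_0$ from Lemma 5.1 with $N=2r^4+3r(g+1)+4$ and $E=g+1$, and put $K=K_0+g+1$. By (i)–(iv) we may assume that both tables are $2K$-loose and that some row $a$ has at least three subjects. Tag a lowest subject of row $a$ in $\mathbf n$. We will push it to the left.

Let $x$ be the current level of the tagged subject, and let $\mathbf n^-$ be the table of untagged subjects. The slacks of $\mathbf n^-$ are
$$\sigma^-(R)=\begin{cases}\sigma(R)-(x-p_{s_R})_+,& a\in R,\\ \sigma(R)-(p_{s_R+1}-x)_+,& a\notin R.\end{cases}\tag{8}$$
At the start, row $a$ has at least two subjects at levels $\ge x$. So for proper $R$ containing $a$ we have $\sigma(R)\ge2(x-p_{s_R})_+$, and hence $\sigma^-(R)\ge\sigma(R)/2\ge K$. This remains true as $x$ decreases. For the other sets, put
$$\xi=\max\{p_{s_R+1}-\sigma(R):R\ne\emptyset,\ a\notin R\}.$$
Since slacks are nonnegative, (8) gives $x\ge\xi$ at all times.

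Suppose that $x>p_1$ and $x\ge\xi+K$. There are untagged subjects at levels below $x$ and at levels $\ge x$, so $\mathbf n^-$ has the same first and last columns as $\mathbf n$. By (8) it is $K$-loose. Simplify it by Lemma 4.1, keeping the tagged subject fixed. Then exchange the tagged subject with a subject in the nearest nonempty column to its left, at distance at most $g+1$.

This exchange alters two columns of $\mathbf n^-$, and changes its width and slacks by at most $g+1$. The new untagged table is therefore $N$-simple and $K_0$-loose. By Lemma 5.1, at most $K_0$ exchanges of untagged subjects restore $\mathbf t$. Together with the first exchange, they form a move of degree at most $2K_0+2$ that lowers $x$.

Repeat this until $x=p_1$ or $x<\xi+K$. Then
$$\max(p_1,\xi)\le x\le\max(p_1,\xi)+K .$$
Do the same in $\mathbf n'$ with the same row $a$, ending at level $x'$. Since $|p_1-p_1'|\le B$ and $|\xi-\xi'|\le B$, we have $|x-x'|\le B+K$. Delete the two tagged subjects.

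If $x<\xi+K$ or $x'<\xi'+K$, then by (8) one of the remaining tables has a nonempty proper set of slack less than $K$. Their discrepancy and numbers of gaps are bounded, so (iii) finishes the proof.

Otherwise $x=p_1$ and $x'=p_1'$. The remaining pair satisfies the hypotheses with the same $g$ and $B$ and has fewer subjects, so we start again. No bound depends on the number of restarts. The $i$th restart deletes subjects at the original levels $p_i$ and $p_i'$, and these differ for at most $B$ values of $i$. Restoring all of them therefore adds at most $2B$ to the final distance. □

The separation of scales makes the bound in this proof enormous. We do not know whether $D(r,1)$ is in fact linear in $r$, as the lower bound of Example 2.2 would permit.

## 6. Sequential Importance Sampling

SIS fills in a table step by step, and it needs a test of whether the remaining constraints can be met. Chen *et al.* (2005, Proposition 4.2) gave one for $r=2$ and positive column sums.

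For general $r$ the problem is to partition a multiset of integers into parts with prescribed sizes and sums. Nonnegativity of all slacks is necessary, but it is not always sufficient. Hoory and Kotlar (2026) study this when all $c_j=1$ and the sums are equal. Raicu (2019) treats parts of equal size when the multiplicities are very large. The threshold of §3 gives an exact test.

**Proposition 6.1.** Suppose $c_j\ge r-1$ for $1<j<c$. Let $s_a\ge0$ and $t_a$ be integers with $\sum s_a=\sum c_j$ and $\sum t_a=\sum jc_j$. Then $S_0$ is nonempty if and only if
$$\sum_{a=1}^r(s_aj-t_a)_+\le\sum_{i<j}c_i\,(j-i)\qquad\text{for } j=1,\dots,c.\tag{9}$$

*Proof.* Necessity follows by summing (2) over the rows. Conversely, the cases $j=1$ and $j=c$ of (9) give $s_a\le t_a\le cs_a$ for all $a$. So the table $\mathbf b$ of §3 is defined and lies in columns $1,\dots,c$. By (9) its deficit is nonnegative, and Lemma 3.1(c) completes it. □

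The threshold is sharp here too. The column sums $(1,r-2,1)$, with $s_a=1$ and $t_a=2$ for every $a$, satisfy (9), but no row can supply the subject in column 1.

To sample from a nonempty $S_0$ under the hypothesis of Proposition 6.1, label the subjects in increasing order of level and assign their rows one at a time. The unassigned subjects always satisfy the same hypothesis, since only their first column is partly used. Thus (9) tells exactly which rows are possible for the next subject. Choose among those rows with any positive probabilities.

This procedure never reaches a dead end, and every valid assignment has a known positive probability $q$. A table corresponds to $\prod c_j!/\prod n_{aj}!$ assignments, so averages with normalized weights $1/q$ converge to hypergeometric expectations. We make no claim about the variance of the weights, or about the mixing times of the chains in §§3–5.

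## References

[1] Brooks, R. L., Smith, C. A. B., Stone, A. H., and Tutte, W. T. (1940). The dissection of rectangles into squares. *Duke Mathematical Journal*, **7**, 312-340.

[2] Brylawski, T. (1973). The lattice of integer partitions. *Discrete Mathematics*, **6**, 201-219.

[3] Chen, Y., Dinwoodie, I., Dobra, A., and Huber, M. (2005). Lattice points, contingency tables, and sampling. *Contemporary Mathematics*, **374**, 65-78.

[4] Diaconis, P., Graham, R. L., and Sturmfels, B. (1996). Primitive partition identities. In *Combinatorics: Paul Erdős is Eighty, Vol. 2*, 173-192.

[5] Diaconis, P., and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, **26**, 363-397.

[6] Hara, H., Aoki, S., and Takemura, A. (2011). Running Markov chain without Markov basis. arXiv:1109.0078.

[7] Hara, H., Takemura, A., and Yoshida, R. (2010). On connectivity of fibers with positive marginals in multiple logistic regression. *Journal of Multivariate Analysis*, **101**, 909-925.

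[8] Hoory, S., and Kotlar, D. (2026). Solvable and unsolvable instances of the equal sum partition problem. arXiv:2605.06071.

[9] Kahle, T., Rauh, J., and Sullivant, S. (2014). Positive margins and primary decomposition. *Journal of Commutative Algebra*, **6**, 173-208.

[10] Kenyon, R. (1996). Tiling a rectangle with the fewest squares. *Journal of Combinatorial Theory, Series A*, **76**, 272-291.

[11] Newman, M. H. A. (1942). On theories with a combinatorial definition of "equivalence". *Annals of Mathematics*, **43**, 223-243.

[12] Raicu, C. (2019). Feasibility criteria for high-multiplicity partitioning problems. arXiv:1909.02155.

[13] Santos, F., and Sturmfels, B. (2003). Higher Lawrence configurations. *Journal of Combinatorial Theory, Series A*, **103**, 151-164.

[14] Sturmfels, B. (1996). *Gröbner Bases and Convex Polytopes.* AMS, Providence, Rhode Island.

[15] Tutte, W. T. (1948). The dissection of equilateral triangles into equilateral triangles. *Proceedings of the Cambridge Philosophical Society*, **44**, 463-482.
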